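# Optimal Concentration Inequalities for Sampling without Replacement and Random Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal form of the general concentration inequality of Li, Zhu and Liu for sampling without replacement. Under their hypotheses the tail bound can be squared, and their block-symmetry assumption can be dropped. Neither term of the resulting deviation bound can be reduced, at any sampling fraction. The main tool is a one-sided modified log-Sobolev inequality on the symmetric group whose constant is optimal for every population size.

## 1 Introduction

A sample drawn without replacement is an initial segment of a random permutation. Concentration for sums over such a sample is classical [17]. For nonlinear statistics the standard tool is the entropy method, which controls deviations through the effect of swapping two observations [1, 4, 16, 18].

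The closest work is that of Li, Zhu and Liu [13]. They consider a statistic $f$ that ignores the order of the sample and whose local variation is dominated by a self-bounding function $g$ with parameter $a$. For a population of size $N$, they prove the tail bound $\exp\{-Nt^2/(4\mathbb Eg+2at)\}$.

Two questions remain. First, the central limit theorem suggests $2\mathbb Eg$ in place of $4\mathbb Eg$. Second, rank statistics and permutation tests depend on the order of the observations. For such statistics, the available entropy inequality misses the Gaussian constant by a factor of four. This paper removes both losses.

### 1.1 Contributions and organization of the paper

**(1) General inequality (Section 2).** We prove the bound $\exp\{-Nt^2/(2\mathbb Eg+at)\}$ for functions of a random permutation, with no symmetry assumption. It follows from a new entropy inequality with the best possible constant.

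**(2) Applications (Sections 3–4).** We deduce a Bernstein inequality from bounds on first and second differences, and apply it to permuted sums and U-statistics.

Section 5 treats optimality and Section 6 concludes. Proofs are in the Appendix.

## 2 An Optimal General Inequality

Let $N\ge2$. Probabilities and expectations refer to a uniform permutation $\pi\in S_N$. For $f:S_N\to\mathbb R$ and a transposition $\tau$, set

$$f^\tau(\pi)=f(\pi\circ\tau),\qquad D_\tau f=f-f^\tau,\qquad V(f)=\sum_\tau (D_\tau f)_+^2 ,$$

where the sum runs over all $\binom N2$ transpositions.

The first $m$ positions of $\pi$ form a sample without replacement, and $u=N-m$ positions remain. A function is *$(m,u)$-symmetric* if it depends only on the set $\{\pi_1,\dots,\pi_m\}$. For such a function, swaps inside either block contribute nothing, so $V(f)$ is exactly the local variation used in [13].

**Theorem 1.** *Let $f,g:S_N\to\mathbb R$, with $f$ nonconstant, and let $a\ge0$. Suppose that, pointwise,*

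$$V(f)\le g\qquad\text{and}\qquad V(g)\le a^2g. \tag{1}$$

*Then, for $\lambda\ge0$ with $a\lambda<2N$,*

$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\frac{\lambda^2\,\mathbb Eg}{2N-a\lambda}. \tag{2}$$

*Consequently, for $t\ge0$,*

$$\mathbb P\{f-\mathbb Ef\ge t\}\le\exp\left\{\frac{-2Nt^2}{(\sqrt{\mathbb Eg}+\sqrt{\mathbb Eg+at})^2}\right\}\le\exp\left\{\frac{-Nt^2}{2\mathbb Eg+at}\right\}. \tag{3}$$

The first bound in (3) says that, with probability at least $1-e^{-x}$,

$$f-\mathbb Ef\le\sqrt{\frac{2x\,\mathbb Eg}{N}}+\frac{ax}{2N}. \tag{4}$$

The new ingredient is the next theorem. Write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$.

**Theorem 2.** *Every $f:S_N\to\mathbb R$ satisfies*

$$\operatorname{Ent}(e^f)\le\frac1{2N}\,\mathbb E\big[e^fV(f)\big].$$

### 2.1 Comparison with Known Concentration Inequalities

The argument of [13] turns an inequality $\operatorname{Ent}(e^f)\le c\,\mathbb E[e^fV(f)]$ into a tail bound $\exp\{-Nt^2/D\}$ under (1). The table lists the best earlier constants known to us and the denominators they yield.

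| Entropy inequality | Functions | $c$ | $D$ |
|---|---|---|---|
| Sambale and Sinulis [16, Prop. 1.6] | all | $2/N$ | $8\mathbb Eg+4at$ |
| Li, Zhu and Liu [13] | $(m,u)$-symmetric | $1/N$ | $4\mathbb Eg+2at$ |
| Theorem 2 | all | $1/(2N)$ | $2\mathbb Eg+at$ |

If $V(f)\le\gamma$ for a constant $\gamma$, Theorem 1 gives $\exp\{-Nt^2/(2\gamma)\}$. For symmetric $f$, the corresponding bound in [18] is $\exp\{-(N+2)t^2/(8\gamma)\}$. Bobkov [4] obtains $\exp\{-(N+2)t^2/(4\gamma)\}$ under the stronger condition $\sum_\tau(D_\tau f)^2\le\gamma$.

### 2.2 Merits of the Inequality

**(1) No new hypotheses.** Every tail bound obtained by verifying the conditions of [13, Theorem 1] can be replaced by its square.

**(2) Order-dependent statistics.** Ordered samples and random partitions into several groups are covered with the same constants.

**(3) The Gaussian variance.** For $g=V(f)$, the quantity $\mathbb Eg/N$ is the Efron–Stein-type upper bound on $\operatorname{Var}(f)$. For linear statistics it equals the variance.

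### 2.3 Technical Novelty and Comparison with [13]

The passage from Theorem 2 to Theorem 1 follows [13], which builds on decoupling and self-bounding arguments from [6, 14, 15]. We claim no novelty for that step.

The earlier entropy bounds pass through an inequality of the form

$$\operatorname{Ent}(F)\le c'\sum_\tau\mathbb E[D_\tau F\,D_\tau\log F], \tag{5}$$

which gives $c=2c'$. On $S_N$ one may take $c'=1/N$ [5, 10, 11]. This value is asymptotically optimal (Remark 1), so sharpening (5) cannot give Theorem 2.

We instead differentiate the one-sided energy itself along the random transposition semigroup. The general scheme is that of Bakry and Émery [3], developed for discrete chains in [7]. Chafaï [8] used convex two-point energies with the $M/M/\infty$ semigroup. The grouping of transpositions into commuting pairs and triples appears in Erbar, Maas and Tetali [9]. Our contribution is a six-point inequality (Lemma 2), which carries this scheme through with no loss in the constant.

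## 3 Functions of Bounded Interaction

The following consequence of Theorem 1 is a permutation counterpart of Maurer's inequality for independent variables [15].

**Theorem 3.** *Suppose that $|D_\tau f|\le b$ for all $\tau$, and that for every transposition $\sigma$,*

$$\sum_{\tau\text{ disjoint from }\sigma}\|D_\sigma D_\tau f\|_\infty\le NJ .$$

*Put $v=\mathbb EV(f)/N$. Then, for $t>0$,*

$$\mathbb P\{f-\mathbb Ef\ge t\}\le\exp\left\{\frac{-t^2}{2v+2(b+J)t}\right\}.$$

The quantities $b,J,v$ are the same for $-f$, so the lower tail obeys the same bound.

## 4 Permuted Sums and U-Statistics

**Theorem 4.** *(i) If $Y=\sum_{i=1}^Nc_{i,\pi_i}$ with $c_{ij}\in[0,1]$, then for $t>0$,*

$$\mathbb P\{Y-\mathbb EY\ge t\}\le\exp\left\{\frac{-t^2}{2\operatorname{Var}(Y)+4t}\right\}.$$

*(ii) Let $U$ be the average of a kernel over the $r$-element subsets of $\{\pi_1,\dots,\pi_m\}$, where the kernel takes values in an interval of length $\Delta$. Then $v=\mathbb EV(U)/N$ is at most $r\operatorname{Var}(U)$, and for $t>0$,*

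$$\mathbb P\{U-\mathbb EU\ge t\}\le\exp\left\{\frac{-t^2}{2v+4r^2\Delta t/m}\right\}.$$

**Discussion.** In the setting of (i), Goldstein and Işlak [12] obtain the denominator $2\operatorname{Var}(Y)+16t$. The Bernstein bounds for U-statistics in [2, 13] use the variance of the kernel. Part (ii) uses the variance of the statistic, so it reflects both the finite-population correction and any degeneracy of the kernel. Its linear term is larger than theirs by a factor of order $r$.

## 5 Optimality of the Constants

**Theorem 5.** *(i) For all $1\le m<N$, the constant in Theorem 2 is optimal among $(m,u)$-symmetric functions.*

*(ii) Fix $p\in(0,1)$, let $m=\lfloor pN\rfloor$, and let $A,B,C\ge0$. Suppose that*

$$\mathbb P\Big\{f-\mathbb Ef>A\sqrt{2x\,\mathbb Eg/N}+B\,\frac{ax}{2N}\Big\}\le Ce^{-x}$$

*for all large $N$, all $x>0$ and all $(m,u)$-symmetric $f,g$ satisfying (1). Then $A\ge1$ and $B\ge1$.*

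Thus neither term in (4) can be reduced, even if the other term and the prefactor are enlarged.

## 6 Conclusion

The self-bounding condition (1) yields a Bernstein inequality with the Gaussian constant on the whole symmetric group. The deviation bound (4) and the entropy inequality behind it are both optimal.

**Limitation.** Optimality is over the class (1), and particular statistics may admit smaller linear terms. Also, (1) gives no comparable lower tail. The function $f=-\sqrt N\,\mathbf 1\{\pi_1=1\}$ has $V(f)\le N$, yet it lies at least $\sqrt N/2$ below its mean with probability $1/N$.

## A Proofs for Section 2

### A.1 Proof of Theorem 1

We use Theorem 2, which is proved in A.2. Assume $a>0$; the case $a=0$ follows by taking a limit. Put

$$\Lambda_f(\lambda)=\log\mathbb Ee^{\lambda f},\qquad \mathcal H(\lambda)=\frac{\operatorname{Ent}(e^{\lambda f})}{\mathbb Ee^{\lambda f}}=\lambda^2\Big(\frac{\Lambda_f(\lambda)}{\lambda}\Big)'.$$

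**Step I.** Theorem 2 and the variational formula for entropy give, for $\lambda,\theta>0$,

$$\mathcal H(\lambda)\le\frac{\lambda^2}{2N}\frac{\mathbb E[ge^{\lambda f}]}{\mathbb Ee^{\lambda f}}\le\frac{\lambda^2}{2N\theta}\big(\mathcal H(\lambda)+\Lambda_g(\theta)\big).$$

**Step II.** Applied to $\theta g$, Theorem 2 gives $(\Lambda_g/\theta)'\le a^2\Lambda_g'/(2N)$. Integrating from zero,

$$\Lambda_g(\theta)\le\frac{\theta\,\mathbb Eg}{1-a^2\theta/(2N)}\qquad\text{for }a^2\theta<2N.$$

**Step III.** The choice $\theta=\lambda/a$ gives $\mathcal H(\lambda)/\lambda^2\le2N\,\mathbb Eg/(2N-a\lambda)^2$, and integration yields (2).

Write $t=2z\sqrt{\mathbb Eg}+az^2$ with $z\ge0$. Markov's inequality at $\lambda=2Nz/(\sqrt{\mathbb Eg}+az)$ gives $e^{-2Nz^2}$, which is the first bound in (3). The second follows from $(x+y)^2\le2x^2+2y^2$. □

### A.2 Modified Log-Sobolev Inequality on the Symmetric Group

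Define

$$\Psi(r,s)=\tfrac12\max\{r,s\}\log^2(r/s),\qquad \alpha(t)=\begin{cases}t+t^2/2,&t\ge0,\\ te^{-t},&t\le0.\end{cases}$$

Then $\partial_r\Psi(r,s)=\alpha(\log(r/s))$. The derivative $\alpha'(t)=(1+|t|)\max\{1,e^{-t}\}$ is convex, is at least $1$, and satisfies $\alpha'(-t)=e^t\alpha'(t)$. Set $I(x,y)=(e^x-e^y)(x-y)$ and

$$B(x,y;x',y')=[\alpha(x-y)-\alpha(y'-x')](e^x-e^{y'})+[\alpha(y-x)-\alpha(x'-y')](e^y-e^{x'}).$$

Note that $B(x,y;x',y')=B(y,x;y',x')=B(x',y';x,y)$. Adding a constant $c$ to all arguments multiplies both $B$ and $I$ by $e^c$. The next two lemmas are proved in A.3 and A.4.

**Lemma 1 (four points).** *We have $B\ge0$. Moreover, with $\mu=(y+y')/2$,*

$$B(x,y;x',y')+B(x,y';x',y)\ge2B(x,\mu;x',\mu).$$

**Lemma 2 (six points).** *For all real $x_1,x_2,x_3,y_1,y_2,y_3$,*

$$\frac12\sum_{i<i'}\sum_{j\ne k}B(x_i,y_j;x_{i'},y_k)\ge\sum_{i,j}I(x_i,y_j). \tag{6}$$

*Proof of Theorem 2.* Let $L=-\sum_\tau D_\tau$, and let $F>0$ evolve by $\partial_tF=LF$. Write $f=\log F$ and

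$$\mathcal D(F)=\tfrac12\mathbb E[FV(f)]=\tfrac12\sum_\tau\mathbb E\Psi(F,F^\tau).$$

Put $A(\tau,\sigma)=\mathbb E[\alpha(D_\tau f)D_\sigma F]$ and $E_\tau=\frac12\mathbb EI(f,f^\tau)$. Invariance of the uniform measure gives

$$-\frac d{dt}\mathcal D(F)=\sum_{\tau,\sigma}A(\tau,\sigma),\qquad-\frac d{dt}\operatorname{Ent}(F)=\sum_\tau E_\tau .$$

We split the ordered pairs $(\tau,\sigma)$ into three types.

*Equal transpositions.* Since $\alpha'\ge1$,

$$A(\tau,\tau)=\tfrac12\mathbb E\big[(\alpha(D_\tau f)-\alpha(-D_\tau f))D_\tau F\big]\ge2E_\tau.$$

*Disjoint transpositions.* These commute. Averaging over $\pi,\pi\tau,\pi\sigma,\pi\tau\sigma$ gives

$$4A(\tau,\sigma)=\mathbb EB(f,f^\tau;f^{\tau\sigma},f^\sigma)\ge0.$$

*Transpositions sharing one position.* Such a pair spans a unique triple $T$ of positions. Consider a coset of the group of permutations of $T$. It has three even and three odd elements, and each even element is joined to each odd one by exactly one transposition in $T$.

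Let $x_i$ and $y_j$ be the values of $f$ on the even and odd elements. Sum $\alpha(D_\tau f)D_\sigma F$ over the coset and over distinct $\tau,\sigma\subset T$. The result is the left side of (6), because each of its 36 terms occurs twice when the 18 expressions $B$ are expanded. Lemma 2, averaged over cosets, gives

$$\sum_{\tau,\sigma\subset T,\ \tau\ne\sigma}A(\tau,\sigma)\ge\sum_{\tau\subset T}E_\tau.$$

Each transposition lies in $N-2$ triples. The three cases together give $\sum_{\tau,\sigma}A(\tau,\sigma)\ge N\sum_\tau E_\tau$, so $\mathcal D(F)-N\operatorname{Ent}(F)$ is nonincreasing in time. It tends to zero because $F$ converges to a positive constant. Hence it is nonnegative at time zero. □

### A.3 Auxiliary Lemmas

Letters introduced in A.3 and A.4 are unrelated to the sampling notation.

*Proof of Lemma 1.* Write $y=\mu+\eta$ and $y'=\mu-\eta$. The relation $\alpha'(-t)=e^t\alpha'(t)$ gives

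$$B=\int_{\mu-x'}^{x-\mu}\Big[\alpha'(\zeta-\eta)(e^x-e^{\mu+\zeta})+\alpha'(\eta-\zeta)(e^{x'}-e^{\mu-\zeta})\Big]d\zeta .$$

Both exponential differences have the sign of $x+x'-2\mu$, which is also the orientation of the integral. So $B$ is nonnegative and convex in $\eta$. □

Fix $x_1,x_2,x_3$, and put $r_i=e^{x_i}$, $R=r_1+r_2+r_3$ and

$$G(y)=\sum_{i<i'}B(x_i,y;x_{i'},y).$$

The next lemma is (6) in the case $y_1=y_2=y_3$.

**Lemma 3.** *For every $y$, we have $G(y)\ge\sum_iI(x_i,y)$.*

*Proof.* By translation take $y=0$. The difference of the two sides is

$$P=\sum_i(2\alpha(x_i)-x_i)(r_i-1)-\sum_{i\ne k}\alpha(-x_i)(r_k-1).$$

If all $x_i$ have the same sign, every term contributes nonnegatively. Up to relabelling, two cases remain.

*Case 1: $x_1,x_2\ge0\ge x_3$.* Let $h(t)=t(e^t-1)$ for $t\ge0$ and $h(t)=t^2$ for $t\le0$. Then $h(t)\ge I(t,0)\ge0$, and $h''$ is continuous and nondecreasing. With $\mu=(x_i+x_k)/2$, Lemma 1 and the symmetries of $B$ give

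$$B(x_i,0;x_k,0)\ge2(\alpha(\mu)-\alpha(-\mu))(e^\mu-1)\ge2\mu(1+e^{|\mu|})(e^\mu-1)\ge h(2\mu).$$

The last step is an equality for $\mu\ge0$, and reads $4\mu\sinh\mu\ge4\mu^2$ for $\mu\le0$. Therefore $P\ge\sum_{i<k}h(x_i+x_k)-\sum_ih(x_i)$. This lower bound equals

$$h(x_1+x_2+x_3)+\int_0^{x_1}\!\!\int_0^{x_2}\big[h''(s+t)-h''(s+t+x_3)\big]\,ds\,dt\ge0.$$

*Case 2: $(x_1,x_2,x_3)=(d,-z,-z')$ with $d,z,z'\ge0$.* Put $r=e^d$, $w=e^z$ and $\nu=1-1/w$, and define $w',\nu'$ likewise. The function

$$k(w)=-dr\nu-(r-1)(z+z^2/2)$$

is convex on $[1,\infty)$, since $k'(w)=-dr/w^2-(r-1)(1+\log w)/w$ is nondecreasing. Using $\alpha(z)\nu'+\alpha(z')\nu\ge z\nu'+z'\nu$, we get $P\ge P_1(w,w')$, where

$$P_1=(d+d^2)(r-1)+k(w)+k(w')+2z(w-1)+2z'(w'-1)-(z-z')(\nu-\nu').$$

For $w\ge w'$,

$$(\partial_w-\partial_{w'})P_1=k'(w)-k'(w')+(z-z')\Big(2-\frac1{w^2}-\frac1{w'^2}\Big)+(\nu-\nu')(\nu+\nu')\ge0.$$

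Replacing $w,w'$ by their mean therefore does not increase $P_1$. It remains to show that

$$p(z)=\tfrac12(d+d^2)(r-1)+k(e^z)+2z(e^z-1)$$

is nonnegative for $z\ge0$. Let $T=\tanh(d/2)$ and

$$z_0=\log\frac{r+1}2=\frac d2+\log\cosh\frac d2=d-\log(1+T).$$

Since $\tanh$ is increasing and concave on $[0,\infty)$, we have $dT/4\le\log\cosh(d/2)\le dT/2$. Substitution gives

$$p(z_0)=\frac{r-1}2(d^2-z_0^2-dT),\qquad p'(z_0)=2z_0-d(1+T)\in[-dT/2,\,0].$$

From $\log(1+T)\ge2T/(2+T)$,

$$d^2-z_0^2\ge\frac{2T}{2+T}\,d\Big(\frac32+\frac T4\Big)\ge\frac76dT.$$

Hence $p(z_0)\ge d^2T/12$.

The function $p$ is convex in $w=e^z$ and $p'(z_0)\le0$, so $p(z)\ge p(z_0)$ for $z\le z_0$. For $z\ge z_0$ we have $p''(z)=dr/w-(r-1)+(4+2z)w\ge4$, and so

$$p(z)\ge p(z_0)-\frac{p'(z_0)^2}8\ge\frac{d^2T}{12}-\frac{d^2T^2}{32}\ge0.\qquad\square$$

To reduce Lemma 2 to Lemma 3, we need strong convexity of $G$ in the variable $e^{2y}$. Let

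$$\kappa(s)=2+20\sqrt s-4s,\qquad0<s\le1.$$

This function is increasing, while $\kappa(s)/s$ is decreasing. In particular $\kappa(s)\ge18s$.

**Lemma 4.** *Suppose $x_1=0\ge x_2,x_3$, and put $X=-(x_2+x_3)/3$. For $q=e^{2y}\in(0,1]$ define*

$$H(q)=G(y)+(R+3X)y-\sum_ir_ix_i .$$

*Then $H$ is $C^1$ and piecewise smooth, and $4q^2H''(q)\ge\kappa(\sqrt q)$ outside finitely many points.*

*Proof.* With $s=e^y$ and $t_i=x_i-y$,

$$G(y)=\sum_i\big[\max\{r_i,s\}\,t_i^2-2s\,\alpha(t_i)-(R-r_i)\,\alpha(-t_i)\big].$$

We have $4q^2H''=G''-2G'-2R-6X$, where $2R=\sum_i(R-r_i)$ and $6X=4t_1-2t_2-2t_3$. When no $t_i$ vanishes, differentiation gives

$$\frac{4q^2H''}s=\sum_i\varphi(t_i)+\sum_{i\ne k}e^{t_k}\psi(t_i)-e^{t_1}(4t_1-2t_2-2t_3),$$

where

$$\begin{aligned}\varphi(t)&=(2+4t)e^t+t^2+2t-2,&\psi(t)&=(4+3t)e^t-1&&(t>0),\\ \varphi(t)&=2-t^2+4e^{-t},&\psi(t)&=-2t&&(t<0).\end{aligned}$$

Put $d=t_1>0$, $r=e^d=1/s$ and $\xi=\sqrt r-1$. The right side above equals $2r-2+2d+d^2+M$, with

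$$M=K(t_2)+K(t_3)+e^{t_2}\psi(t_3)+e^{t_3}\psi(t_2),$$

$$K(t)=\varphi(t)+r(\psi(t)+2t)+e^t\psi(d).$$

Since $\kappa(s)/s=2r+16+20\xi$, it suffices to prove $M\ge18+20\xi$.

The inequality $d\ge2(1-r^{-1/2})$ gives $\psi(d)\ge3+14\xi+10\xi^2$. For $t>0$ we have $\varphi(t)\ge0$ and $\psi(t)\ge3$, so

$$K(t)\ge3r+\psi(d)\ge6+20\xi.$$

For $t<0$, put $w=e^{-t}$ and use $t^2\le w+1/w-2$ to get

$$K(t)\ge4+3w+\frac{2+14\xi+10\xi^2}w\ge10+10\xi-e^t.$$

The last step is equivalent to $3(w-1)^2-10\xi(w-1)+10\xi^2+4\xi\ge0$, which holds because the quadratic part is positive definite.

We now distinguish three cases.

- If $t_2,t_3<0$, then $M\ge2(9+10\xi)$.
- If $t_2,t_3>0$, then $M\ge2(6+20\xi)+6$.
- If the signs differ, say $t_2>0>t_3$, the last two terms of $M$ sum to at least $-2t_3+3e^{t_3}\ge2+e^{t_3}$. Then $M\ge18+30\xi$. □

### A.4 Proof of the Six-Point Inequality

Inequality (6) is symmetric in the two triples. After relabelling and translating, we may assume that $x_1=0$ is the largest of the six numbers and that $s_j=e^{y_j}$ satisfy $1\ge s_1\ge s_2\ge s_3$. Put

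$$\Sigma=\sum_{j<k}H(s_js_k),\qquad \Omega=\sum_j(s_j+\log s_j),\qquad \beta=\Big(\frac13\sum_{j<k}s_js_k\Big)^{1/2}.$$

By Lemma 1, the left side of (6) is at least $\sum_{j<k}G((y_j+y_k)/2)$. Also,

$$\sum_iI(x_i,y)=\sum_ir_ix_i-Ry+3Xe^y+3ye^y.$$

So the difference of the two sides of (6) is at least $\Sigma-3X\Omega-3\sum_js_j\log s_j$. Since $\sum_js_j\ge3\beta$ and $\log s_1\le0$, this is at least

$$Z=\Sigma-3X\Omega-3\Theta,\qquad\text{where }\ \Theta=\sum_js_j\log\frac{s_j}{s_1}+3\beta\log s_1 .$$

At $s_1=s_2=s_3=\beta$ we have $Z=3\big[G(\log\beta)-\sum_iI(x_i,\log\beta)\big]$, which is nonnegative by Lemma 3. We move to this point in two steps, keeping $\beta$ fixed and never increasing $Z$.

**Step 1 (Equalize $s_2$ and $s_3$).** Keep $s_1$ fixed and increase $p=s_2s_3$ until $s_2=s_3$. Along this path,

$$\frac{ds_2}{dp}=-\frac{1+s_2/s_1}{s_2-s_3},\qquad\frac{ds_3}{dp}=\frac{1+s_3/s_1}{s_2-s_3}.$$

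Let $\langle\cdot\rangle$ denote the average over $s\in[s_3,s_2]$. For any piecewise smooth $C^1$ function $h$,

$$-\frac d{dp}\big[h(s_2)+h(s_3)\big]=\Big\langle\big((1+s/s_1)h'(s)\big)'\Big\rangle .$$

Apply this to $h(s)=H(s_1s)$. By Lemma 4, $H$ is convex and $4s_1^2s^2H''(s_1s)\ge18s$. Since $p\le s_1s$,

$$-\frac{d\Sigma}{dp}=\big\langle H'(s_1s)-H'(p)+s_1(s_1+s)H''(s_1s)\big\rangle\ge\Big\langle\frac9{2s}+\frac9{2s_1}\Big\rangle .$$

Taking $h(s)=s\log(s/s_1)$ gives

$$-3\frac{d\Theta}{dp}=3\Big\langle\frac1s+\frac{2+\log(s/s_1)}{s_1}\Big\rangle\le\Big\langle\frac3s+\frac6{s_1}\Big\rangle .$$

Finally, $d\Omega/dp=1/p-1/s_1\ge0$. As $s\le s_1$ and $X\ge0$, we conclude that $dZ/dp\le0$.

**Step 2 (Equalize all three).** Now $s_2=s_3=s$. Increase $s$ to $\beta$ subject to $2s_1s+s^2=3\beta^2$. Write $\varepsilon=s/s_1$, and let a dot denote $s\,d/ds$. Then $\dot s_1=-(s_1+s)$, so

$$\dot\Omega=(1-\varepsilon)(1-s_1)\ge0.$$

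By Lemma 4 and the monotonicity properties of $\kappa$,

$$-\dot\Sigma=2s^2\big[H'(s_1s)-H'(s^2)\big]\ge\tfrac12(1-\varepsilon)\kappa(s)\ge\tfrac12s_1(1-\varepsilon)\kappa(\varepsilon).$$

Put $\rho=\sqrt\varepsilon$ and $\hat\beta=\beta/s_1=\sqrt{(2\varepsilon+\varepsilon^2)/3}$. Then $\hat\beta\ge(2\rho+\rho^2)/3$ and $3(\hat\beta^2-\varepsilon^2)=2\varepsilon(1-\varepsilon)$. Using also $-\varepsilon\log\varepsilon\le\rho(1-\varepsilon)$,

$$\begin{aligned}-\dot\Theta&=s_1\big[3(\hat\beta-\varepsilon)(1+\varepsilon)-\varepsilon(1-\varepsilon)-2\varepsilon\log\varepsilon\big]\\&\le s_1(1-\varepsilon)\Big[\frac{3\rho(1+\rho^2)}{1+2\rho}-\rho^2+2\rho\Big]=s_1(1-\varepsilon)\,\frac{5\rho+3\rho^2+\rho^3}{1+2\rho}.\end{aligned}$$

The last fraction is at most $\kappa(\varepsilon)/6$, because

$$(1+2\rho)\kappa(\rho^2)-6(5\rho+3\rho^2+\rho^3)=2(1-\rho)(1-2\rho+7\rho^2)\ge0 .$$

Thus $\dot Z\le0$, which proves Lemma 2. □

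**Remark 1 (The constant in (5)).** Let $F=\theta^K$, where $K$ counts the cycles of $\pi$ and $\theta=N\log N$. Then $\mathbb EF=\prod_{i=0}^{N-1}(\theta+i)/N!$. Under the law with density $F/\mathbb EF$, the mean of $N-K$ is $\sum_{i<N}i/(\theta+i)\le N^2/(2\theta)$. Hence

$$\frac{\operatorname{Ent}(F)}{\mathbb EF}\ge\log N!-\frac{N^2}{2\theta}(1+\log\theta)=(1-o(1))N\log N.$$

A transposition changes $K$ by one, so the sum in (5) is at most $N^2\log\theta\,\mathbb EF$. Therefore $c'\ge(1-o(1))/N$.

## B Proofs for Sections 3 and 4

### B.1 Proof of Theorem 3

Take $g=V(f)=\sum_\tau z_\tau^2$, where $z_\tau=(D_\tau f)_+$. Set $M_{\sigma\tau}=2\|D_\sigma D_\tau f\|_\infty$ when $\sigma,\tau$ are disjoint, and $M_{\sigma\tau}=b$ otherwise. The inequality $z^2-z'^2\le\min\{z^2,\,2z|z-z'|\}$ gives

$$(D_\sigma g)_+\le\sum_\tau M_{\sigma\tau}z_\tau .$$

The matrix $M$ is symmetric and nonnegative, with row sums at most $(2N-3)b+2NJ$. Its operator norm is therefore at most $a=2N(b+J)$. Hence $V(g)\le a^2g$, and (3) applies. □

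### B.2 Proof of Theorem 4

We use the identity $\mathbb EV(f)=\mathbb E[f(-Lf)]$.

(i) Here $b=2$ and $J=0$ are admissible. Summing over transpositions gives $-LY=NY-\sum_{i,j}c_{ij}=N(Y-\mathbb EY)$, so $v=\operatorname{Var}(Y)$.

(ii) A swap affects at most a fraction $r/m$ of the kernel values, so we may take $b=r\Delta/m$. For disjoint $\sigma,\tau$, the second difference vanishes unless both swaps cross the blocks. In that case it is at most $2\Delta r(r-1)/(m(m-1))$ in absolute value. There are at most $(m-1)(u-1)$ such $\tau$ for each $\sigma$. Thus $J=2r(r-1)\Delta/m$ is admissible, and $b+J\le2r^2\Delta/m$.

For a set $T$ of size $k\le r$, let $\chi_T=\mathbf 1\{T\subset\{\pi_1,\dots,\pi_m\}\}$. Counting swaps gives

$$-L\chi_T=k(N+1-k)\chi_T-(m+1-k)\sum_{i\in T}\chi_{T\setminus\{i\}}.$$

So the self-adjoint operator $-L$ preserves the span of these functions, and its eigenvalues there are among the numbers $k(N+1-k)\le rN$. The span contains $U-\mathbb EU$, whence $v\le r\operatorname{Var}(U)$. □

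## C Proof for Section 5

(i) Let $Y=\mathbf 1\{1\in\{\pi_1,\dots,\pi_m\}\}$. By B.2, $\mathbb EV(Y)=N\operatorname{Var}(Y)>0$. For $f=\varepsilon Y$, both sides of Theorem 2 are asymptotic to $\varepsilon^2\operatorname{Var}(Y)/2$ as $\varepsilon\downarrow0$.

(ii) Let $N$ be even, let half of the population equal $1$ and half equal $-1$, and let $S$ be the sample sum. Then

$$\mathbb ES=0,\qquad \mathbb ES^2=\frac{mu}{N-1},\qquad V(S)=(m+S)(u+S).$$

With $\ell=N^{3/4}$, define

$$W=\frac{\sqrt N\,\min\{S,\ell\}}{\sqrt{(m+\ell+2)(u+\ell+2)}}.$$

No swap lowers $W$ when $S\ge\ell+2$, so $V(W)\le N$ everywhere. Also $\mathbb EW\le0$ and $\mathbb EW^2\le1$. By the central limit theorem for the hypergeometric distribution, $W$ converges in law to a standard normal variable.

Fix $k,z>0$ and set

$$c=k/z,\qquad g=N(1+cW)_+^2,\qquad a=2Nc,\qquad f=g/a.$$

Since $(D_\tau g)_+\le a(1+cW)_+(D_\tau W)_+$, we have $V(g)\le a^2g$ and hence $V(f)\le g$. Moreover $\mathbb Eg\le N(1+c^2)$. On the event $W>z$,

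$$f-\mathbb Ef>z(1+k/2)-c/2 .$$

As $N\to\infty$, the probability of this event tends to the normal tail at $z$, which is $e^{-(1+o(1))z^2/2}$ for large $z$.

Take $x=(1+\varepsilon)z^2/2$ with $\varepsilon>0$. For large $z$ the normal tail exceeds $Ce^{-x}$, so the assumed bound forces

$$Az\sqrt{(1+\varepsilon)(1+c^2)}+\tfrac12Bkz(1+\varepsilon)\ge z(1+k/2)-c/2.$$

Divide by $z$, and let $z\to\infty$ and then $\varepsilon\downarrow0$. This gives $A+Bk/2\ge1+k/2$ for every $k>0$. Letting $k\downarrow0$ gives $A\ge1$, and letting $k\to\infty$ gives $B\ge1$. □
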